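\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}

\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Exchange, Then Count:\\ A Short Proof and a Correction of the Bang-Bang Theorem for Advertising Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the theorem of Eshghi \emph{et al.} on spending a finite advertising budget over time in a connected, undirected consensus network. It asserts that optimal controls of ``disciplined'' channels are bang-bang, and it gives two spectral bounds on the number of switches. We replace its proof, which rests on the maximum principle and an analysis of singular arcs, by one exchange of effort between two instants and one count of zeros by Rolle's theorem. This proves the bang-bang assertion under the original hypotheses. We show that both switching bounds are false as printed, and we prove them in corrected form. Both require that the marginal value of the channel is not identically equal to its switching threshold, and in the second bound the threshold must be subtracted from the partial sums. The corrected bounds are sharp, allow nonlinear differentiable objectives, and apply to every channel that has either a linear cost or a concave cost and a constant cap. For such channels, some optimal control exceeds the first bound by at most one switch even in the excluded case, provided an optimal control exists.
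\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{A}{dvertising} acts twice: directly on the people who see it, and indirectly on those they talk to afterwards. A campaign with a deadline and a limited budget must therefore decide when to use each channel, and not only how much to spend on it. Eshghi, Preciado, Sarkar, Venkatesh, Zhao, D'Souza, and Swami \cite{eshghi} posed this decision as an optimal control problem over linear consensus dynamics. Their main result \cite[Theorem 1]{eshghi} says that an optimal campaign runs each suitable channel in a few waves of full intensity.

The only proof of this result known to us is the original one. It augments the state, applies Pontryagin's maximum principle with a terminal constraint, and excludes abnormal multipliers. It then treats singular arcs by a Legendre--Clebsch condition or a controllability test, depending on the cost, and uses a separate zero-counting lemma for each of its two bounds.

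\emph{Contributions:} We give a self-contained proof in two steps (Appendix \ref{app:main}). First, a concave cost lies above its chord, so effort can be moved from one instant to another at no extra cost if it is delivered in short pulses of full intensity. An optimal control must therefore be on when its marginal value exceeds a threshold, and off when the marginal value is below it. Second, a single count bounds how often the marginal value can meet the threshold, and both switching bounds follow from it. The proof needs no co-state equations, normality argument, second-order condition, or rank test, and it treats both kinds of cost together.

The printed theorem cannot be proved verbatim, because each of its switching bounds fails on a network of two agents (\S\ref{sec:examples}). We prove its bang-bang assertion under the original hypotheses. We prove its first bound unless the marginal value is identically equal to the threshold. Under the same proviso, we prove its second bound with the threshold subtracted from the partial sums. If the budget is not exhausted, our result gives the whole printed theorem unchanged. Two further propositions, which the main proof does not use, cover the excluded case and directed networks with real spectrum.

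\section{Literature Review}

The ingredients of our argument are classical, and we credit them by area.

\emph{Control of Opinion Propagation}: The model, the spectral formula for the marginal value, and the interpretation of the threshold as a water level are from \cite{eshghi}. Mor\u{a}rescu \emph{et al.} \cite{morarescu} derive water-filling rules from the Karush--Kuhn--Tucker conditions in a related model, where campaigns are impulses at prescribed times.

\emph{Linear Optimal Control}: Time-optimal controls of a controllable single-input linear system of order $n$ with real eigenvalues switch at most $n-1$ times \cite[Theorem 6-8]{athans}. Wang \emph{et al.} \cite{wang} recover this bound without co-states by perturbing the durations of arcs. These results concern minimum-time problems with no budget. Our pulses are a form of the needle variations that underlie the maximum principle \cite{pontryagin}. We choose them so that their costs can be compared exactly, which is why no separation argument is needed to produce a multiplier.

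\emph{Exchange Arguments}: Moving a resource from a less valuable place to a more valuable one is the standard reasoning behind the fractional knapsack rule and the bathtub principle \cite[Theorem 1.14]{lieb}. There the objective and the constraint are linear. Here both may be nonlinear.

\emph{Zeros and Moments of Exponential Sums}: The rule of signs for partial sums goes back to Laguerre \cite{laguerre}. Its proof through a Laplace integral and Rolle's theorem is also known \cite[Part V]{polya}, \cite{jameson}, and appears in \cite[Appendix D]{eshghi}. Our Lemma \ref{lem:count} is a condensed version, which avoids multiplicities. Proposition \ref{prop:flat} uses a standard device from the Markov moment problem \cite{krein}.

In summary, what we add is the direct exchange proof for this problem, the reduction of both bounds to one count, and the corrections to the statement.

\section{System Model Description}

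We recall the model of \cite{eshghi}: its dynamics (\S\ref{subsec:dyn}), its admissible controls (\S\ref{subsec:adm}), and its objective (\S\ref{subsec:obj}). Our assumptions are implied by those made there.

\subsection{Notation and Dynamics}\label{subsec:dyn}

There are $n$ agents, $m$ channels, and a horizon $T>0$. We write $\inp{\cdot}{\cdot}$ for the Euclidean inner product and $\one$ for the all-ones vector. The opinions $\bx(t)\in\mathbb{R}^n$ obey
\begin{align}\label{eq:dyn}
\dot{\bx}(t)=-\bL\bx(t)+\bB\bu(t)+\mathbf{e}(t),\qquad \bx(0)=\bx_0 .
\end{align}
Here $\bL$ is the Laplacian of a connected undirected graph with non-negative weights, $\bB\in\mathbb{R}^{n\times m}$ holds the channel gains, and $\mathbf{e}$ is a given integrable drift.

\subsection{Admissible Control Strategies}\label{subsec:adm}

A control is \emph{feasible} if it is piecewise continuous with finitely many jumps and
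\begin{align}\label{eq:feasible}
0\le u_k(t)\le u_k^{\max}(t)\quad\text{for all }k,t,\qquad\qquad \int_0^T\sum_{k=1}^m c_k(u_k(t))\,dt\le r .
\end{align}
The caps $u_k^{\max}\ge0$ are continuous, and $r>0$ is the budget. Values at finitely many instants affect neither the cost nor the state. We therefore take controls to be right-continuous on $[0,T)$ and left-continuous at $T$.

\begin{Assumption}\label{ass:cost}
Each $c_k$ is continuous, non-decreasing, and concave, with $c_k(0)=0$.
\end{Assumption}

\subsection{Objective and Problem Statement}\label{subsec:obj}

\begin{Assumption}\label{ass:obj}
The objective $J:\mathbb{R}^n\to\mathbb{R}$ is differentiable. At every point, its gradient is non-zero and has non-negative entries.
\end{Assumption}

A feasible control is \emph{optimal} if it maximizes $J(\bx(T))$ among all feasible controls.

\section{Results}

We fix notation and recall the original claims in \S\ref{subsec:pre}, state the theorem in \S\ref{subsec:main}, and treat the remaining case in \S\ref{subsec:flat}. The proofs are in Appendices \ref{app:main} and \ref{app:flat}.

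\subsection{Preliminaries}\label{subsec:pre}

Let $0=\xi_1<\xi_2\le\dots\le\xi_n$ be the eigenvalues of $\bL$, with orthonormal eigenvectors $\bq_1=\one/\sqrt n,\bq_2,\dots,\bq_n$. Fix an optimal control $\bu^*$, with trajectory $\bx^*$, and a channel $i$. Abbreviate
\[
u=u_i^*,\qquad U=u_i^{\max},\qquad c=c_i,\qquad \bb=\bB(:,i),\qquad \bg=\nabla J(\bx^*(T)).
\]
For a linear objective $J(\bx)=\inp{\bp}{\bx}$, we have $\bg=\bp$. The \emph{marginal value} of the channel is
\begin{align}\label{eq:h}
h(t):=\inp{\bg}{e^{-\bL(T-t)}\bb}=\sum_{j=1}^n s_je^{-\xi_j(T-t)},\qquad s_j:=\inp{\bq_j}{\bg}\inp{\bq_j}{\bb}.
\end{align}
This function is analytic and tends to $s_1$ as $t\to-\infty$. Hence, if $h$ is constant on $[0,T]$, then $h\equiv s_1$. With $S_j:=s_1+\dots+s_j$, define
\begin{align*}
N&:=\text{the number of indices $j\ge2$ with }\inp{\bq_j}{\bb}\neq0,\\
V(\theta)&:=\text{the number of sign variations in }(S_1-\theta,\dots,S_n-\theta),\text{ zeros being skipped.}
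\end{align*}
We call $u$ \emph{bang-bang} if $u(t)\in\{0,U(t)\}$ for all $t$. It has \emph{at most $K$ switches} if deleting at most $K$ points from $(0,T)$ leaves intervals on each of which $u\equiv0$ or $u\equiv U$.

\begin{Definition}\label{def:channels}
Channel $i$ is \emph{regular} if $c$ is linear or $U$ is constant. Following \cite{eshghi}, it is \emph{disciplined} if either
\begin{itemize}
\item $c$ is strictly concave, $U$ is constant, and $\inp{\bb}{\one}\ne0$; or
\item $c$ is linear and the pair $(\bL,\bL\bb)$ is controllable.
\end{itemize}
\end{Definition}

Disciplined channels are regular. The second alternative in fact never occurs, since $\bL\bb,\dots,\bL^n\bb$ are all orthogonal to $\one$ and so cannot span $\mathbb{R}^n$. Every disciplined channel is thus of the first kind, and Assumption \ref{ass:obj} gives
\begin{align}\label{eq:s1}
s_1=\tfrac1n\inp{\bg}{\one}\inp{\bb}{\one}\neq0 .
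\end{align}
For such a channel, exactly $N+1$ of the numbers $\inp{\bq_1}{\bb},\dots,\inp{\bq_n}{\bb}$ are non-zero. In our notation, \cite[Theorem 1]{eshghi} therefore makes three claims about disciplined channels: (1) $u$ is bang-bang; (2a) $u$ has at most $N$ switches; and (2b) if $J$ is linear, $u$ has at most $V(0)$ switches.

\subsection{Structural Results for the Optimal Control}\label{subsec:main}

\begin{Definition}
A \emph{water level} is a number $\theta\ge0$ such that, for all $t\in[0,T)$,
\begin{align}\label{eq:level}
u(t)=\begin{cases}U(t)&\text{if }h(t)>\theta,\\ 0&\text{if }h(t)<\theta.\end{cases}
\end{align}
\end{Definition}

\begin{Theorem}\label{thm:main}
Let $\bu^*$ be optimal and let channel $i$ be regular. Then a water level exists, and $0$ is a water level if $\bu^*$ does not exhaust the budget. For every water level $\theta$:
\begin{enumerate}
\item If the channel is disciplined, or if $h\not\equiv\theta$, then $u$ is bang-bang.
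\item If $h\not\equiv\theta$ (in particular, if $h$ is not constant), then the number of switches of $u$ is
\begin{enumerate}
\item at most $N$, and
\item at most $V(\theta)$.
\end{enumerate}
\end{enumerate}
\end{Theorem}

Part 1 contains claim (1). If the channel is disciplined and the budget is not exhausted, we may take $\theta=0$. Then $h\not\equiv0$ by \eqref{eq:s1}, so claims (2a) and (2b) hold as printed. In general, neither the proviso $h\not\equiv\theta$ nor the shift by $\theta$ can be dropped (\S\ref{sec:examples}). For linear $J$ and non-constant $h$, part 2b gives the bound $\max_{\theta\ge0}V(\theta)$, which can be computed without solving the control problem.

\begin{Remark}
Both discrepancies can be located in \cite[Appendix B]{eshghi}. There the rule of signs is applied to a sum whose constant term is $s_1-\theta$, which yields $V(\theta)$ rather than $V(0)$. The case $h\equiv\theta$ is dismissed by a second-order condition on the Hamiltonian. That condition excludes intermediate values of the control, but it does not limit how often the control jumps between its extremes.
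\end{Remark}

\begin{Remark}
Although no channel with a linear cost is disciplined, Theorem \ref{thm:main} applies to all such channels, including those with time-varying caps. A natural repair of the controllability condition is to ask that $\bL\bb,\dots,\bL^n\bb$ span $\one^\perp$. Since $h^{(l)}(T)=\inp{\bg}{\bL^l\bb}$, the function $h$ is then non-constant unless $\bg$ is a multiple of $\one$.
\end{Remark}

\subsection{Constant Marginal Value}\label{subsec:flat}

When $h\equiv\theta$, optimal controls can have arbitrarily many switches. However, all but $N+1$ of these are unnecessary.

\begin{Proposition}\label{prop:flat}
Let $\bu^*$ be optimal and let channel $i$ be regular. Then $u$ can be replaced by a bang-bang control with at most $N+1$ switches without changing $\bx^*(T)$ or increasing the cost. The resulting control is again optimal.
\end{Proposition}

\section{Examples}\label{sec:examples}

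In this section, we show that the corrections are necessary and that the corrected bounds are attained. We use a single channel with $U\equiv1$, the strictly concave cost $c(a)=2a/(1+a)$, and $J(\bx)=\inp{\bp}{\bx}$ with all $p_j>0$. The objective is then a constant plus $\int_0^T hu\,dt$. Since $c(a)\ge a$ on $[0,1]$, with equality only at $0$ and $1$, every feasible control has $\int_0^Tu\,dt\le r$. Equality holds exactly for the bang-bang controls that are on for a total time $r$.

In the first two examples, two agents are joined by an edge of weight $1$, and $\bb=(1,0)^\top$, $T=2$, $r=1$. Thus $\xi_2=2$, $N=1$, and the channel is disciplined.

\begin{Example}[Claim (2b) fails]\label{ex:shift}
Let $\bp=(3,1)^\top$. Then $h(t)=2+e^{-2(2-t)}$ is positive and strictly increasing, so the unique optimal control is off on $[0,1)$ and on afterwards. It has one switch, although $(S_1,S_2)=(2,3)$ gives $V(0)=0$. The water level is $\theta=2+e^{-2}$, and $V(\theta)=1$.
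\end{Example}

\begin{Example}[Claim (2a) fails]\label{ex:flat}
Let $\bp=(1,1)^\top$. Then $h\equiv1$, and every bang-bang control that is on for a total time $1$ is optimal, however often it switches. Two variants are also informative. With $c(a)=a$, the control $u\equiv\frac12$ is optimal, so regularity alone does not imply the bang-bang property. With the original cost and $\bb=\one$, we have $N=0$ and every optimal control switches at least once, so $N+1$ cannot be replaced by $N$ in Proposition \ref{prop:flat}.
\end{Example}

\begin{Example}[Sharpness]\label{ex:sharp}
Take the unweighted path on $n\ge2$ agents, whose Laplacian has distinct eigenvalues. Choose a positive $\bp$ that is orthogonal to no $\bq_j$. The $n$ functions $e^{-\xi_j(T-t)}$ are linearly independent on $(0,T)$, so their matrix of values at some points $t_1<\dots<t_n$ of $(0,T)$ is invertible. Hence some $\phi(t)=\sum_jd_je^{-\xi_j(T-t)}$ satisfies $\phi(t_l)=(-1)^l$ for all $l$.

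Fix $M>\sum_j|d_j|$, choose $\bb$ so that $h=\phi+M$, and let $r$ be the measure of $\{t\in[0,T]:\phi(t)>0\}$. All $S_j$ are positive, so the channel is disciplined and $V(0)=0$. Every feasible control satisfies
\[
\int_0^Thu\,dt\le\int_0^T\max(\phi,0)\,dt+Mr,
\]
with equality exactly when $u$ is the indicator of $\{\phi>0\}$ almost everywhere. The unique optimal control thus has water level $M$ and at least $n-1$ switches. Since $N$ and $V(M)$ are at most $n-1$, both bounds of Theorem \ref{thm:main} are attained.
\end{Example}

\section{Extension to Asymmetric Interaction Weights}\label{sec:directed}

Directed graphs are considered in \cite[\S VI]{eshghi} under three conditions: real spectrum, quasi-strong connectivity, and linear costs. Our method needs no connectivity and no Jordan form. We keep the definition $h(t)=\inp{\bg}{e^{-\bL(T-t)}\bb}$.

\begin{Proposition}\label{prop:directed}
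Let $\bL$ be the Laplacian of a weighted digraph, and suppose that its eigenvalues $\xi_1,\dots,\xi_n$ are real. Let $\bu^*$ be optimal and let channel $i$ be regular. Then a water level $\theta$ exists. If $h\not\equiv\theta$, then $u$ is bang-bang with at most $n-1$ switches.
\end{Proposition}

\begin{proof}
The construction of $\theta$ in Appendix \ref{app:main} uses no property of $\bL$. Put $f(\tau)=h(T-\tau)-\theta\not\equiv0$. By the Cayley--Hamilton theorem, and because $0$ is an eigenvalue, the operator $\prod_{j=1}^n(\frac{d}{d\tau}+\xi_j)$ annihilates $f$. Apply its factors one at a time. The last function that is not identically zero is reached after at most $n-1$ steps. It solves $y'+\xi_jy=0$ for some $j$, and so has no zeros. By \eqref{eq:rolle} below, $f$ has at most $n-1$ positive zeros. The claim now follows from \eqref{eq:level} and one-sided continuity.
\end{proof}

\section{Summary and Discussion}

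For a regular channel, the wave structure rests on two facts. The cost lies above its chord, which forces a threshold rule. The marginal value is a sum of real exponentials, which limits how often it meets the threshold unless the two coincide. These facts give the bang-bang assertion of \cite{eshghi} and sharp corrected forms of its switching bounds. We have not treated a strictly concave cost combined with a time-varying cap, a case that is also outside \cite[Theorem 1]{eshghi}. The slope of the chord then varies with time, so a switching bound would have to take the shape of the cap into account.

\appendices

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

All channels other than $i$ are held fixed. Since channel $i$ is regular, there is a constant $\kappa\ge0$ such that, for every $t$,
\begin{align}\label{eq:chord}
c(a)\ge\kappa a\quad\text{for }0\le a\le U(t),\qquad\text{with equality at }a=0\text{ and }a=U(t).
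\end{align}
Indeed, take the slope of $c$ if $c$ is linear, and $c(U)/U$ if $U$ is a positive constant. If $U\equiv0$, take $\kappa=0$.

\subsection{Exchange}

\begin{Lemma}\label{lem:exchange}
For $t,t'\in[0,T)$:
\begin{enumerate}
\item[(i)] If $u(t)>0$, then $h(t)\ge0$.
\item[(ii)] If $u(t)>0$ and $u(t')<U(t')$, then $h(t)\ge h(t')$.
\item[(iii)] If $u(t)<U(t)$, and either the budget is not exhausted or $c(u(t))>\kappa u(t)$, then $h(t)\le0$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Fix $\delta$ with $0<u(t)+\delta<U(t)$. For small $\eps>0$, we have $0<u+\delta<U$ throughout $I=[t,t+\eps)$. So there is a function $w$, equal to $U$ on an initial segment of $I$ and to $0$ on the rest, with $\int_I(w-u)=\eps\delta$. Call the replacement of $u$ by $w$ on $I$ a \emph{$\delta$-pulse at $t$}. By \eqref{eq:chord}, $c(w)=\kappa w$, so the pulse changes the cost by
\begin{align}\label{eq:dcost}
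\kappa\eps\delta-\int_I\big(c(u)-\kappa u\big)\;\le\;\kappa\eps\delta .
\end{align}
By \eqref{eq:dyn}, and since $w-u$ is bounded, it changes $\bx(T)$ by
\[
\int_Ie^{-\bL(T-\sigma)}\bb\,\big(w(\sigma)-u(\sigma)\big)\,d\sigma=\eps\delta\,e^{-\bL(T-t)}\bb+O(\eps^2),
\]
and hence changes $J$ by $\eps\delta h(t)+o(\eps)$. For pulses on disjoint intervals, these changes add. By optimality, no choice of pulses that respects the budget can increase $J$.

Now fix a small $\delta>0$ and let $\eps\to0$. For (i), use a $(-\delta)$-pulse at $t$. For (ii), where we may assume $t\ne t'$, use a $(-\delta)$-pulse at $t$ together with a $\delta$-pulse at $t'$. In both cases the cost does not increase, by \eqref{eq:dcost}. For (iii), use a $\delta$-pulse at $t$. For small $\eps$, either the unspent budget pays for it, or the left side of \eqref{eq:dcost} is negative because $\kappa\delta<c(u(t))-\kappa u(t)$.
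\end{proof}

Put
\[
\theta_0:=\sup\big(\{0\}\cup\{h(t'):t'\in[0,T),\ u(t')<U(t')\}\big).
\]
If $h(t)>\theta_0$, then $u(t)=U(t)$ by definition. If $u(t)>0$, then $h(t)\ge\theta_0$ by (i) and (ii). So $\theta_0$ is a water level. By (iii), $\theta_0=0$ if the budget is not exhausted.

\subsection{Count}

Let $Z(y)$ be the number of distinct zeros of a smooth function $y$ in $(0,\infty)$. For any real $a$, Rolle's theorem applied to $e^{a\tau}y(\tau)$ gives
\begin{align}\label{eq:rolle}
Z(y)\le Z(y'+ay)+1 .
\end{align}

\begin{Lemma}[Laguerre]\label{lem:count}
Let $0=\eta_1\le\dots\le\eta_\ell$, and let $f(\tau)=\sum_{j=1}^\ell d_je^{-\eta_j\tau}$ have real coefficients and not vanish identically. Then $Z(f)$ is at most the number of sign variations in the partial sums $(d_1+\dots+d_j)_{j=1}^\ell$.
\end{Lemma}

\begin{proof}
Put $D(\eta)=\sum_{j:\eta_j\le\eta}d_j$. Integrating term by term, we get, for $\tau>0$,
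\[
\frac{f(\tau)}{\tau}=\int_0^\infty D(\eta)e^{-\eta\tau}\,d\eta .
\]
The successive values of the step function $D$ form a subsequence of the partial sums, and they are not all zero. If they have $k$ sign variations, choose $a_1<\dots<a_k$ separating the runs of equal sign. Then $D(\eta)\prod_l(a_l-\eta)$ never changes sign, and it is non-zero on some interval. Since $D$ is bounded, we may differentiate under the integral:
\[
\prod_{l=1}^k\Big(\frac{d}{d\tau}+a_l\Big)\frac{f(\tau)}{\tau}=\int_0^\infty D(\eta)\prod_{l=1}^k(a_l-\eta)\,e^{-\eta\tau}\,d\eta\neq0\qquad\text{for all }\tau>0 .
\]
Applying \eqref{eq:rolle} $k$ times gives $Z(f)\le k$.
\end{proof}

\subsection{Conclusion}

Let $\theta$ be any water level, and suppose first that $h\not\equiv\theta$. By \eqref{eq:h}, the function $f(\tau)=h(T-\tau)-\theta$ has coefficients $s_1-\theta,s_2,\dots,s_n$, whose partial sums are $S_j-\theta$. By Lemma \ref{lem:count}, $h-\theta$ has at most $V(\theta)$ zeros in $(0,T)$. It keeps one sign on each interval left by deleting them, so $u\equiv0$ or $u\equiv U$ there, by \eqref{eq:level}. One-sided continuity extends $u(U-u)=0$ to all of $[0,T]$. Thus $u$ is bang-bang with at most $V(\theta)$ switches. Moreover $V(\theta)\le N$, because $S_j\ne S_{j-1}$ requires $\inp{\bq_j}{\bb}\ne0$. This proves part 2, and part 1 when $h\not\equiv\theta$.

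Finally, suppose that $h\equiv\theta$ and that the channel is disciplined. Then $h\equiv s_1\neq0$ by \eqref{eq:s1}. If $0<u(t)<U$ for some $t<T$, strict concavity gives $c(u(t))>\kappa u(t)$. Parts (i) and (iii) of Lemma \ref{lem:exchange} then force $h(t)=0$, a contradiction. So $u$ is bang-bang on $[0,T)$, and also at $T$ by left-continuity. \hfill$\square$

\section{Proof of Proposition \ref{prop:flat}}\label{app:flat}

\begin{proof}
Let $0=\eta_1<\dots<\eta_K$ list $0$ and the distinct eigenvalues $\xi_j$ with $\inp{\bq_j}{\bb}\ne0$, so that $K\le N+1$. Choose any $\eta_{K+1}>\eta_K$. On $W=\{w\in L^2[0,T]:0\le w\le U\}$, define
\[
\mu(w)=\Big(\int_0^Tw(t)e^{-\eta_l(T-t)}\,dt\Big)_{l=1}^{K+1}.
\]
The set $W$ is convex and weakly compact, so $\mu(W)\subset\mathbb{R}^{K+1}$ is convex and compact. Among its points that agree with $\mu(u)$ in the first $K$ coordinates, let $\mu(w)$ have the largest last coordinate.

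This is a boundary point of $\mu(W)$. A supporting hyperplane at it gives coefficients $d_l$, not all zero, such that $w$ maximizes $\int_0^T\phi w\,dt$ over $W$, where $\phi(t)=\sum_{l=1}^{K+1}d_le^{-\eta_l(T-t)}$. The rates are distinct, so $\phi\not\equiv0$, and by Lemma \ref{lem:count} it has at most $K$ zeros in $(0,T)$. Almost everywhere, $w=U$ where $\phi>0$ and $w=0$ where $\phi<0$. After a change on a null set, $w$ is therefore bang-bang with at most $K$ switches.

The contribution of $w$ to the terminal state is $\sum_j\inp{\bq_j}{\bb}\,\bq_j\int_0^Tw(t)e^{-\xi_j(T-t)}dt$. This depends only on the first $K$ coordinates of $\mu(w)$, so it equals the contribution of $u$. By \eqref{eq:chord} and the equality of the first coordinates,
\[
\int_0^Tc(w)\,dt=\kappa\int_0^Tw\,dt=\kappa\int_0^Tu\,dt\le\int_0^Tc(u)\,dt . \qedhere
\]
\end{proof}

\end{document}
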